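# An order barrier for the variational discretization of parabolic bang-bang optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a tracking problem for the heat equation with one box-constrained, time-dependent control and no control cost, under the measure condition with exponent one. It is regularized with a parameter $\alpha\in[0,1]$ and discretized variationally. In space we take linear finite elements on quasi-uniform meshes of small width $h$. In time we admit any Petrov-Galerkin scheme whose ansatz functions include the constants on each step and whose test functions are their primitives.

We construct a fixed family of problems, with data analytic in time and at most one switching point, on which every such scheme with $N$ temporal degrees of freedom and maximal step $k$ has a worst-case $L^1$ control error of at least $c(\alpha+h^2+k^{-1}N^{-3})$. For sufficiently regular data, piecewise polynomials of degree $r-1$ give an error of at most $C(\alpha+h^2+k^2r^{-3})$, which matches the lower bound on uniform grids. Hence the order $4/3$ known for the Crank-Nicolson scheme can be raised to $2$, and no fixed number of ansatz functions per step gives more. The best order in $N$ within the class is $3$. Adding one rank-one term per step to the cost leads out of the class and gives order $3$ in $k$ with piecewise linear states.

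## 1 Introduction

This article is about the accuracy that can be reached in the numerical solution of

$$
\min_{a\le u\le b}\ \frac12\|y-y_d\|^2_{L^2(I,L^2(\Omega))}\quad\text{with}\quad \partial_ty-\Delta y=u(t)\,g,\quad y|_{\partial\Omega}=0,\quad y(0)=y_0. \tag{$\mathbb P_0$}
$$

Here $I=(0,T)$, the profile $g$ is fixed, and the *located control* $u$ depends on time only. We consider *bang-bang solutions* $\bar u$, which jump between the bounds $a$ and $b$.

Variational discretization [Hin05] discretizes the state equation and leaves the control free, so that the computed switching points are not tied to the time grid. Its analysis for bang-bang problems rests on a measure condition for the adjoint state with an exponent $\kappa$, see [WW11], [DeH12], and [Dan18]. Von Daniels and Hinze [DH20] combined it with Tikhonov regularization and the Petrov-Galerkin Crank-Nicolson scheme of [DHV15]. For $\kappa=1$, the most favorable exponent that can occur in $(\mathbb P_0)$, they proved

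$$\|\bar u-\bar u_{kh}\|_{L^1(I)}\le C(\alpha+h^2+k^2\alpha^{-1/2}),$$

which gives the order $k^{4/3}$ after coupling the parameters.

Semilinear and time-optimal bang-bang problems are treated in [CMR19] and [BPV19], with a first order scheme in time. For fixed $\alpha>0$, second order is obtained in [MV11] and [DHV15], and essentially third order in [SpV14]. For bang-bang control of ordinary differential equations, a second order scheme is given in [ScV18], and grids adapted to the switching points are used in, e.g., [AHR19].

Our aim is to determine how far the estimate of [DH20] can be improved, by a finer analysis or by better ansatz functions. We replace the constants on each time step by an *arbitrary* finite-dimensional space containing them. Let $N$ be the total dimension in time. We prove two matching estimates.

- On a fixed family of test problems with $\kappa=1$, every such scheme has a worst-case error of at least $c(\alpha+h^2+k^{-1}N^{-3})$, provided $\alpha\le1$ and $h$ is small (Theorem 13).
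- For polynomials of degree $r-1$, $\kappa=1$, and slightly more regular data than in [DH20], the error is at most $C(\alpha+h^2+k^2r^{-3})$ (Theorem 20).

On uniform grids $k^2r^{-3}=T^3k^{-1}N^{-3}$, so polynomials are optimal up to a constant. The resulting orders are listed in Table 1.

Neither estimate follows from approximation theory alone. The control is not confined to a linear space, and it can converge much faster than the state. With a single time step and $r=N$, the temporal control error on the test family is $O(N^{-3})$, although no $N$-dimensional space approximates the states better than $N^{-3/2}$.

The reason for both estimates is the kink of the state at a switching point. The discretization misses a part of the squared norm of this kink, and the missing amount depends on the position of the switching point in its time step. This displaces the discrete switching point. Putting the missing amount back into the cost raises the order from $k^2$ to $k^3$ for piecewise linear states (Theorem 23).

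The lower bound concerns Petrov-Galerkin schemes in the sense of Definition 6, with $\alpha$ and the spaces chosen before the problem is picked from the family. We make no claim about data-adapted grids, discontinuous Galerkin schemes, distributed controls, or $\kappa<1$.

The next section collects properties of the continuous problem and introduces the test problems. The third section describes the discretization and proves first the lower and then the upper estimates. The last section treats the corrected scheme.

## 2 The continuous optimal control problem

### 2.1 Problem setting and basic properties

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope, and let $A=-\Delta$ with $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$ and smallest eigenvalue $\lambda$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ in $L^2(\Omega)$, and $\|\cdot\|_I$ and $(\cdot,\cdot)_I$ in $L^2(I)$ or $L^2(I,L^2(\Omega))$. The norms of $L^1(I)$ and $L^\infty(I)$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. A prime denotes the time derivative, and

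$$\chi_s:=\chi_{(s,T)},\qquad (Jf)(t):=\int_0^tf,\qquad (J^*f)(t):=\int_t^Tf.$$

Let $U_{\rm ad}:=\{u\in L^2(I)\mid a\le u\le b\}$. The state $y$, the adjoint state $p$, and the *switching function* of a control $u$ are given by

$$y'+Ay=ug,\quad y(0)=y_0,\qquad -p'+Ap=y-y_d,\quad p(T)=0,\qquad \phi(u):=(g,p).$$

For $g\neq0$, problem $(\mathbb P_0)$ has a unique solution $\bar u$, with associated functions $\bar y$, $\bar p$, $\bar\phi$. Within $U_{\rm ad}$ it is characterized by

$$\bar u=a\ \text{ a.e. on }\{\bar\phi>0\},\qquad \bar u=b\ \text{ a.e. on }\{\bar\phi<0\}. \tag{1}$$

**Assumption 1.** Let $0\ne g\in H^1_0(\Omega)$, $y_0\in D(A)$ with $Ay_0\in H^1_0(\Omega)$, and $y_d\in H^2(I,L^2(\Omega))\cap H^1(I,D(A))$ with $Ay_d(T)\in H^1_0(\Omega)$. In addition, let $(g,y_d)\in H^3(I)$ and $a,b\in H^2(I)$ with $a<b$ on $\bar I$.

Only the second sentence goes beyond the regularity required in [DH20].

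**Assumption 2** (Measure condition with $\kappa=1$). There holds $\operatorname{meas}\{t\in I\mid|\bar\phi(t)|\le\epsilon\}\le C\epsilon$ for all $\epsilon>0$.

We use the following standard fact. If $-q'+Aq=f$ with $f\in H^1(I,L^2(\Omega))$, $q(T)\in D(A)$, and $Aq(T)-f(T)\in H^1_0(\Omega)$, then

$$q\in H^2(I,L^2(\Omega))\cap H^1(I,D(A))\hookrightarrow C^1(\bar I,H^1_0(\Omega)). \tag{2}$$

It applies to $\bar p$, so $\bar\phi\in C^1(\bar I)$. Since $\bar\phi(T)=0$, the bound $C\epsilon$ in Assumption 2 can never be replaced by $C\epsilon^\kappa$ with $\kappa>1$.

**Lemma 3** (Switching structure). *Let Assumptions 1 and 2 hold. The zero set $\Sigma\subset\bar I$ of $\bar\phi$ is finite, and*

$$|\bar\phi(t)|\ge c\operatorname{dist}(t,\Sigma),\qquad (\bar\phi,u-\bar u)_I=\int_I|\bar\phi|\,|u-\bar u|\ge c\|u-\bar u\|_1^2\quad\forall\,u\in U_{\rm ad}. \tag{3}$$

*If $\tau_1,\dots,\tau_n$ are the points of $\Sigma\cap I$, then*

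$$\bar u=u_c+\sum_{j=1}^n\beta_j\chi_{\tau_j}$$

*with $\beta_j\neq0$ and a Lipschitz function $u_c$ with $u_c'\in BV(I)$.*

*Proof.* A common zero of $\bar\phi$ and $\bar\phi'$ in $\bar I$ would contradict Assumption 2. All zeros are therefore simple, which gives the finiteness of $\Sigma$, the first estimate, and by (1) the form of $\bar u$. The second estimate is well known, see [Dan18, Lemma 8]: the integral is at least $\epsilon(\|u-\bar u\|_1-C\epsilon\|b-a\|_\infty)$, and we maximize over $\epsilon$. ∎

The time derivatives of $\bar y$ and $\bar p'$ both jump at the switching points, but the jumps cancel in the sum.

**Lemma 4** (Regularity). *Let Assumptions 1 and 2 hold. Then $\bar y,\bar p'\in H^1(I,D(A))$, and $w:=\bar y+\bar p'=A\bar p+y_d$ has the regularity (2). Moreover,*

$$\bar\phi'=\text{const}+(g,y_d)+J(g,Aw)-\|g\|^2J\bar u. \tag{4}$$

*Proof.* As $\bar u\in BV(I)$, we have

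$$\bar y'(t)=e^{-tA}\big(\bar u(0+)g-Ay_0\big)+\int_{(0,t)}e^{-(t-s)A}g\,d\bar u(s).$$

The identity $\int_0^\infty\|Ae^{-tA}f\|^2dt=\frac12\|\nabla f\|^2$ and Minkowski's inequality give $\bar y'\in L^2(I,D(A))$. The formula also shows $A\bar y(T)=\bar u(T-)g-\bar y'(T)\in H^1_0(\Omega)$.

By testing with the eigenfunctions of $A$, one sees that $w$ solves

$$-w'+Aw=A\bar y-y_d',\qquad w(T)=y_d(T).$$

The right-hand side is in $H^1(I,L^2(\Omega))$, and $Ay_d(T)-A\bar y(T)+y_d'(T)\in H^1_0(\Omega)$. Thus (2) applies, and $\bar p'=w-\bar y\in H^1(I,D(A))$. Finally, (4) follows from $\bar p''=A\bar p'+y_d'-\bar y'=Aw+y_d'-\bar ug$. ∎

### 2.2 A family of test problems

For the test problems, $g$ is the positive eigenfunction with $Ag=\lambda g$ and $\|g\|=1$. We take

$$a=0,\quad b=1,\quad y_0=\eta g,\quad y_d=z(t)g,\qquad \eta\in\mathbb R,\quad z\in Z:=\operatorname{span}\{1,t,e^{-\lambda t}\}.$$

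These data satisfy Assumption 1. For $\mu>0$ let $L_\mu:=1+\mu J$ and $z_\mu:=L_\mu^*1=1+\mu(T-t)$. Note that

$$(L_\mu f,f)_I=\|f\|_I^2+\frac\mu2\Big(\int_If\Big)^2\ge\|f\|_I^2. \tag{5}$$

The state is $y(t)g$ with $y=L_\lambda^{-1}(\eta+Ju)$, and the switching function is

$$\phi[u,\eta,z]:=J^*(L_\lambda^*)^{-1}(y-z),\qquad \phi[u,\eta,z](t)=\int_t^Te^{-\lambda(s-t)}(y-z)(s)\,ds.$$

It is linear in $(u,\eta,z)$. We have $\phi[\lambda,1,1]=0$ and $\phi[0,0,z_\lambda]=-(T-t)$.

For $\tau\in[0,T/2]$ and $\xi\in\mathbb R^5$ we define the triple

$$\Theta(\tau,\xi):=\big(\xi_1\chi_{(0,\tau)}+\xi_2\chi_{(\tau,T)},\ \ \xi_3,\ \ \xi_4+\xi_5e^{-\lambda t}+sz_\lambda\big),$$

where $s$ is the unique number with $\phi[\Theta(\tau,\xi)](\tau)=0$. This triple is linear in $\xi$. As an element of $L^1(I)\times\mathbb R\times Z$, it is Lipschitz continuous in $\tau$. For $K>0$, the five vectors

$$\Xi:=\{(1,0,0,-K,0),\ (1,0,0,-2K,0),\ (1,0,1,-K,0),\ (1,0,0,-K,1),\ (0,1,0,K,0)\}$$

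form a basis of $\mathbb R^5$.

**Lemma 5.** *There is a $K=K(\lambda,T)$ with the following property. If $(u,\eta,z)=\Theta(\tau,\xi)$ with $\tau\in[0,T/2]$ and $\xi\in\Xi$, then $u$ is the optimal control for the data $(\eta g,zg)$, and*

$$|\bar\phi(t)|\ge|t-\tau|(T-t)\ge\tfrac T4\operatorname{dist}(t,\{\tau,T\}).$$

*Proof.* With $f:=y-\xi_5e^{-\lambda t}$ we have

$$\frac{\phi[u,\eta,z](t)}{T-t}=\int_0^1e^{-\lambda(T-t)x}f\big(t+x(T-t)\big)\,dx-\xi_4\int_0^1e^{-\lambda(T-t)x}\,dx-s.$$

The first integral has a Lipschitz constant $C_0$ in $t$ that depends only on $\lambda$ and $T$. The derivative of the second integral is at least $\frac\lambda2e^{-\lambda T}$. Choose $K$ with $K\frac\lambda2e^{-\lambda T}\ge C_0+1$. The quotient then has derivative $\ge1$ for the first four vectors and $\le-1$ for the last one. It vanishes at $\tau$, so (1) and the estimate hold. ∎

We fix this $K$ and denote by $\mathcal F$ the family of these problems, indexed by $(\tau,\xi)\in[0,T/2]\times\Xi$. Their data form a bounded subset of a four-dimensional space. Assumption 2 and (3) hold on $\mathcal F$ with uniform constants.

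## 3 The discretized problem

### 3.1 Discretization of the optimal control problem

Let $0=t_0<\dots<t_M=T$ be any time grid, with $I_m=(t_{m-1},t_m)$, $k_m=|I_m|$, and $k=\max_mk_m$. The case $M=1$ is allowed.

Let $X_h\subset H^1_0(\Omega)$ be the space of linear finite elements on a mesh of width $h$ from a shape-regular, quasi-uniform family. We denote by $A_h$ the discrete Laplacian, with orthonormal eigenfunctions $\psi_j$ and eigenvalues $\lambda\le\mu_1\le\mu_2\le\dots$. For the Ritz projection $R_h$ and the $L^2$ projection $\pi_h$ we recall, see [Tho06],

$$A_hR_h=\pi_hA,\qquad \|f-R_hf\|\le Ch^2\|Af\|,\qquad \|\nabla\pi_hf\|\le C\|\nabla f\|. \tag{6}$$

**Definition 6** (Petrov-Galerkin schemes). A *time space* is a sum $V=V_1\oplus\dots\oplus V_M$, where $V_m\subset L^2(I_m)$ is a subspace of finite dimension $r_m$ that contains the constants. We set $N:=\dim V$ and $W:=J^*V$. The discrete state $y_{Vh}\in V\otimes X_h$ and adjoint state $p_{Vh}\in W\otimes X_h$ of a control $u$ are defined by

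$$
\begin{aligned}
-(y_{Vh},q')_I+(\nabla y_{Vh},\nabla q)_I&=(ug,q)_I+(y_0,q(0))&&\forall\,q\in W\otimes X_h,\\
-(p_{Vh}',v)_I+(\nabla p_{Vh},\nabla v)_I&=(y_{Vh}-y_d,v)_I&&\forall\,v\in V\otimes X_h.
\end{aligned}
$$

The discrete switching function is $\phi_{Vh}(u):=(g,p_{Vh})$.

For $r_m=1$ this is the scheme of [DHV15] and [DH20], without the terminal value of the state, which does not enter the cost. For polynomial spaces $V_m$, the adjoint scheme is the continuous Galerkin method of [AM89].

Let $\Pi$ be the orthogonal projection of $L^2(I)$ onto $V$, and let $Q:=1-\Pi$. By (5), the operator $G_\mu:=(\Pi L_\mu|_V)^{-1}\Pi$ exists and satisfies

$$\|G_\mu\|\le1,\qquad \|G_\mu-G_{\tilde\mu}\|\le T|\mu-\tilde\mu|,\qquad G_\mu L_\mu v=v=G_\mu^*L_\mu^*v\quad\forall\,v\in V. \tag{7}$$

**Lemma 7** (Stability). *Both discrete equations are uniquely solvable, also for a general source $f$ in place of $ug$, and*

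$$\|p_{Vh}\|_{H^1(I,L^2(\Omega))}\le C(T)\big(\|y_0\|+\|f\|_{L^1(I,L^2(\Omega))}+\|y_d\|_I\big).$$

*Proof.* Expand all functions in the basis $\psi_j$ and test with $q=(J^*v)\psi_j$ and with $v\psi_j$, where $v\in V$. The equations for the coefficients become

$$y_j=G_{\mu_j}(y_{0,j}+Jf_j),\qquad p_j=J^*G_{\mu_j}^*(y_j-y_{d,j}). \tag{8}$$

Now use $\|G_{\mu_j}\|\le1$ and sum the squares. ∎

For $0\le\alpha\le1$ the discretized problem reads

$$\min_{u\in U_{\rm ad}}\ \frac12\|y_{Vh}-y_d\|_I^2+\frac\alpha2\|u\|_I^2. \tag{$\mathbb P_{Vh}$}$$

It has a solution $\bar u_{Vh}$, which need not be unique for $\alpha=0$. The map $\phi_{Vh}$ is the gradient of the convex tracking term and hence monotone. Every solution satisfies, almost everywhere,

$$\alpha\bar u_{Vh}+\phi_{Vh}(\bar u_{Vh})\ \begin{cases}\ge0&\text{where }\bar u_{Vh}<b,\\ \le0&\text{where }\bar u_{Vh}>a.\end{cases} \tag{9}$$

### 3.2 A lower bound for arbitrary time spaces

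We consider the worst-case error on the test family,

$$\mathcal E(\alpha,h,V):=\sup_{\mathcal F}\ \inf_{\bar u_{Vh}}\|\bar u-\bar u_{Vh}\|_1,$$

where the infimum runs over the solutions of $(\mathbb P_{Vh})$. In this subsection, constants depend only on $\Omega$, $T$, and the family of spatial meshes. No approximation property and no inverse inequality is assumed for $V$.

The main task is to rule out cancellation between regularization, space, and time errors, and between errors from different time steps. Once this is done, we show that a control error $\epsilon$ forces $V$ to approximate certain states within $C\sqrt{\epsilon k_m}$. A dimension count then finishes the proof.

For data as in subsection 2.2, formula (8) gives

$$\phi_{Vh}[u,\eta,z]=\sum_j(g,\psi_j)^2\,\phi_V^{\mu_j}[u,\eta,z],\qquad \phi_V^\mu[u,\eta,z]:=J^*G_\mu^*\big(G_\mu(\eta+Ju)-z\big).$$

By (7), the operators $\phi_V^\mu:L^1(I)\times\mathbb R\times Z\to H^1(I)$ are uniformly bounded and uniformly Lipschitz continuous in $\mu$. Since $1\in V$, we also have two exact solutions,

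$$\phi_V^\mu[\mu,1,1]=0,\qquad \phi_V^\mu[0,0,z_\mu]=-(T-t). \tag{10}$$

We abbreviate the pure time error by $\rho:=\phi-\phi_V^\lambda$.

**Lemma 8.** *For small $h$ there holds $ch^2\le\mu_1-\lambda\le Ch^2$ and $\|\phi_{Vh}-\phi_V^{\mu_1}\|\le Ch^4$ in the operator norm.*

*Proof.* With a suitable sign of $\psi_1$, one has $\|g-\psi_1\|+h\|\nabla(g-\psi_1)\|\le Ch^2$ and

$$\mu_1-\lambda=\|\nabla(g-\psi_1)\|^2-\lambda\|g-\psi_1\|^2,$$

see [BO91]. Let $B_h$ be, on each element, the product of the barycentric coordinates. Then $(\nabla\psi_1,\nabla B_h)=0$, and therefore

$$\lambda(g,B_h)=(\nabla(g-\psi_1),\nabla B_h)\le Ch^{-1}\|\nabla(g-\psi_1)\|.$$

As $h\to0$, the left-hand side tends to a positive multiple of $\int_\Omega g$. This proves the first claim. The second follows from $\sum_{j\ge2}(g,\psi_j)^2\le1-(g,\psi_1)^2\le Ch^4$. ∎

**Lemma 9** (Separation of the errors). *There is an $h_0>0$ such that the following holds for $h\le h_0$ and $\mathcal E(\alpha,h,V)<\epsilon<T/160$. First,*

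$$\alpha+h^2\le C\epsilon.$$

*Second, divide $(0,T/2)$ into cells of equal length in $(40\epsilon,80\epsilon]$. Then each cell contains a point $\hat t$ with*

$$\big|\rho[\chi_{(0,\hat t)},0,0](\hat t)\big|+\big|\rho[0,1,0](\hat t)\big|\le C\epsilon,\qquad \big|\rho[0,0,z](\hat t)\big|\le C\epsilon\|z\|_I\quad\forall\,z\in Z. \tag{11}$$

*Proof.* Fix a cell and consider the ten problems $(\tau,\xi)$ in which $\tau$ is one of its end points and $\xi\in\Xi$. For each of them choose a discrete solution with error less than $\epsilon$. The set on which at least one of the ten pointwise errors exceeds $1/4$ has measure at most $40\epsilon$. We pick $\hat t$ in the cell, outside this set, such that (9) holds at $\hat t$ for all ten problems.

Let $\xi\in\Xi$. Of the two exact controls belonging to $\xi$, one equals $0$ at $\hat t$ and the other equals $1$. By (9), the two discrete switching functions take at $\hat t$ a value $\ge-\alpha/4$ and a value $\le-3\alpha/4$, respectively. By stability and the Lipschitz continuity of $\Theta$, both values differ from $\phi_{Vh}[\Theta(\hat t,\xi)](\hat t)$ by at most $C\epsilon$. It follows that $\alpha\le C\epsilon$, and then that $|\phi_{Vh}[\Theta(\hat t,\xi)](\hat t)|\le C\epsilon$. Since $\Xi$ is a basis, Lemma 8 yields

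$$\big|\phi_V^{\mu_1}[\Theta(\hat t,\xi)](\hat t)\big|\le C(\epsilon+h^4)|\xi|\qquad\forall\,\xi\in\mathbb R^5. \tag{12}$$

Next consider the triple $\Theta_*:=(\mu_1,1,1+\sigma z_{\mu_1})$, for which

$$\phi[\Theta_*]=(\mu_1-\lambda)\,\phi[1,0,0]+\sigma\,\phi[0,0,z_{\mu_1}].$$

On $[0,T/2]$, both $\phi[1,0,0]$ and $-\phi[0,0,z_{\mu_1}]$ lie between two positive constants. Hence $\phi[\Theta_*](\hat t)=0$ for some $\sigma\in[ch^2,Ch^2]$. The target in $\Theta_*$ is affine, so $\Theta_*=\Theta(\hat t,\xi)$ with $|\xi|\le C$. By (10), $\phi_V^{\mu_1}[\Theta_*](\hat t)=-\sigma(T-\hat t)$. Thus (12) gives $h^2\le C(\epsilon+h^4)$, and $h^2\le C\epsilon$ if $h_0$ is small.

We may now replace $\mu_1$ by $\lambda$ in (12) at the cost of $C\epsilon|\xi|$. As $\phi[\Theta(\hat t,\xi)](\hat t)=0$, this shows $|\rho[\Theta(\hat t,\xi)](\hat t)|\le C\epsilon|\xi|$. Together with $\rho[0,0,z_\lambda]=0$, we obtain (11). ∎

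In the next two lemmas we keep the assumptions of Lemma 9 and fix a time step $I_m$ with

$$I_*:=I_m\cap(0,T/2)=(\theta,\theta+\ell),\qquad \theta=t_{m-1},\qquad \ell>160\epsilon.$$

We write $L=L_\lambda$ and $G=G_\lambda$. For $\tau\in\bar I_*$, the response to a pulse and its time discretization error are

$$y_\tau:=L^{-1}J\chi_{(\theta,\tau)},\qquad e_\tau:=y_\tau-GJ\chi_{(\theta,\tau)}. \tag{13}$$

**Lemma 10** (Localization to one step). *The function $e_\tau$ vanishes on $(0,\theta)$, and*

$$\big|2(y_\tau,e_\tau)_I-\|e_\tau\|_I^2\big|\le C\epsilon\ell,\qquad |(z,e_\tau)_I|\le C\epsilon\|z\|_I\quad\forall\,z\in Z.$$

*Proof.* We introduce the symmetric kernels

$$\Gamma(s,t):=(L^{-1}\chi_s,L^{-1}\chi_t)_I,\qquad \Gamma_V(s,t):=(G\chi_s,G\chi_t)_I,\qquad D:=\Gamma-\Gamma_V.$$

As functions of $t$ they are bounded in $H^1(I)$ uniformly in $s$, since for instance $\Gamma_V(s,\cdot)=J^*G^*G\chi_s$. From $L^{-1}\chi_s=e^{-\lambda(\cdot-s)}\chi_s$ we get $\Gamma\ge c$ on $[0,T/2]^2$. Furthermore,

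$$\phi_V^\lambda[u,\eta,0](t)=(G(\eta+Ju),G\chi_t)_I,\qquad \rho[u,0,0](t)=\int_Iu(s)D(s,t)\,ds.$$

The space $V$ is invariant under multiplication by $\chi_\theta$, and $L$ is a Volterra operator. This has three consequences.

1. For $t\ge\theta$, the function $G\chi_t$ vanishes on $(0,\theta)$. Indeed, its restriction $v$ to this interval satisfies $(Lv,v)_I=0$. In particular $e_\tau=0$ on $(0,\theta)$.
2. We have $\chi_\theta\,G1=E_V\,G\chi_\theta$ with $E_V:=1-\lambda\int_0^\theta G1$, because $\Pi L(\chi_\theta G1)=E_V\chi_\theta$. Note that $|E_V|\le C$.
3. We have $G(1+\lambda J\chi_{(0,\theta)})=G(L\chi_{(0,\theta)}+\chi_\theta)=\chi_{(0,\theta)}+G\chi_\theta$.

The same statements hold for $L^{-1}$ in place of $G$, with $E:=e^{-\lambda\theta}$ in place of $E_V$. With $F(t):=\int_\theta^tD(s,t)\,ds$, we obtain for $t\ge\theta$

$$\rho[\lambda\chi_{(0,t)},1,0](t)=D(\theta,t)+\lambda F(t), \tag{14}$$

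$$\rho[0,1,0](t)=E_VD(\theta,t)+(E-E_V)\Gamma(\theta,t)=E\,D(\theta,t)+(E-E_V)\Gamma_V(\theta,t). \tag{15}$$

Since $\ell>160\epsilon$, the interval $I_*$ contains a full cell. We can therefore divide $I_*$ into intervals of length at most $240\epsilon$, each containing a point that satisfies (11). For $t\in I_*$ let $\hat t$ be the point chosen in its interval. Then

$$\int_{I_*}|f(t)-f(\hat t)|\,dt\le240\,\epsilon\,\|f'\|_1\qquad\forall\,f\in H^1(I). \tag{16}$$

At all points $\hat t$, the left-hand sides of (14) and (15) are $O(\epsilon)$. At the first of these points we have $\hat t-\theta\le240\epsilon$, so $F(\hat t)=O(\epsilon)$, and (14) gives $D(\theta,\hat t)=O(\epsilon)$. The first form of (15) now shows $|E-E_V|\le C\epsilon$. The second form then gives $D(\theta,\hat t)=O(\epsilon)$ at *every* point $\hat t$. By (14), $F(\hat t)=O(\epsilon)$ at every such point.

Consequently

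$$|F(t)|\le C\epsilon+\int_{I_*}|D(s,t)-D(s,\hat t)|\,ds.$$

We integrate over $t$ and apply (16) to $D(s,\cdot)$, which gives $\int_{I_*}|F|\le C\epsilon\ell$. Likewise, (11) and (16) give $\int_{I_*}|\rho[0,0,z]|\le C\epsilon\|z\|_I$. The claims follow from the identities

$$\|y_\tau\|_I^2-\|y_\tau-e_\tau\|_I^2=\int_\theta^\tau\!\!\int_\theta^\tau D=2\int_\theta^\tau F,\qquad (z,e_\tau)_I=-\int_\theta^\tau\rho[0,0,z].\qquad ∎$$

The first quantity in Lemma 10 is not a squared norm, because $L$ is not symmetric. We remove the nonsymmetric part by means of a suitable target and Gronwall's lemma.

**Lemma 11** (Accurate controls need accurate states). *There holds $\|Qy_\tau\|_I^2\le C\epsilon\ell$ for all $\tau\in\bar I_*$.*

*Proof.* Let

$$\zeta:=\lambda\int_\theta^\tau e^{-\lambda(\tau-\sigma)}y_\sigma\,d\sigma,\qquad z:=y_\tau-L^*(y_\tau-\zeta)=\zeta+\lambda J^*(\zeta-y_\tau).$$

On $(\theta,T)$ we have $\zeta'+\lambda\zeta=v$ with $v(t):=(1-e^{-\lambda(\tau-t)})_+$, and $v'-\lambda v=-\lambda\chi_{(\theta,\tau)}$. On this interval, therefore,

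$$z'=v-2\lambda\zeta+\lambda y_\tau,\qquad z''+\lambda z'=v'-\lambda v+\lambda\chi_{(\theta,\tau)}=0.$$

So $z$ agrees on $(\theta,T)$ with an element of $Z$. This element has norm at most $C\ell$, because $|y_\sigma|\le\ell$, $\theta<T/2$, and all norms on $Z$ are equivalent. Since $e_\tau$ vanishes on $(0,\theta)$, Lemma 10 gives $|(z,e_\tau)_I|\le C\epsilon\ell$. Hence

$$2(y_\tau-\zeta,Le_\tau)_I-\|e_\tau\|_I^2=2(y_\tau-z,e_\tau)_I-\|e_\tau\|_I^2\le C\epsilon\ell.$$

By the definition of $G$, the function $Le_\tau$ is orthogonal to $V$, and $y_\tau-e_\tau\in V$. With (5) we conclude

$$(y_\tau,Le_\tau)_I=(e_\tau,Le_\tau)_I\ge\|e_\tau\|_I^2,\qquad |(\zeta,Le_\tau)_I|\le C\|Q\zeta\|_I\|e_\tau\|_I.$$

It follows that

$$\|Qy_\tau\|_I\le\|e_\tau\|_I\le C\sqrt{\epsilon\ell}+C\|Q\zeta\|_I\le C\sqrt{\epsilon\ell}+C\int_\theta^\tau\|Qy_\sigma\|_I\,d\sigma.$$

Gronwall's lemma proves the claim. ∎

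The last ingredient is the usual orthogonality argument for Kolmogorov widths, compare [Pin85].

**Lemma 12.** *Let $I_*=(\theta,\theta+\ell)$ be any subinterval of $I$, let $y_\tau$ be given by (13), and let $r\ge1$. For every subspace $Y\subset L^2(I_*)$ of dimension at most $r$ there is a $\tau\in\bar I_*$ with*

$$\operatorname{dist}_{L^2(I_*)}(y_\tau,Y)^2\ge c\,\ell^3r^{-3}.$$

*Proof.* Let $s:=\ell/(4r)$ and $\sigma_i:=\theta+2is$ for $0\le i<2r$. The functions

$$f_i:=(y_{\sigma_i+s}-y_{\sigma_i})-e^{-\lambda s}(y_{\sigma_i+2s}-y_{\sigma_i+s})$$

are translates of each other. By the variation of constants formula, $f_i$ is supported in $[\sigma_i,\sigma_i+2s]$, and $f_i(t)\ge e^{-\lambda T}(t-\sigma_i)$ on the first half of this interval. So the $f_i$ are orthogonal, and $\|f_i\|_I^2\ge cs^3$.

By Bessel's inequality, the squared norms of their projections onto $Y$ add up to at most $r\|f_0\|_I^2$. Hence one of the $2r$ functions has squared distance at least $\frac12\|f_0\|_I^2$ from $Y$. It is a combination of three functions $y_\tau$ with coefficients of total modulus at most $4$. ∎

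We can now prove the main result.

**Theorem 13** (Order barrier). *There are constants $c,h_0>0$, depending only on $\Omega$, $T$, and the family of spatial meshes, such that for every time grid, every time space $V$, all $\alpha\in[0,1]$, and all $h\le h_0$,*

$$\mathcal E(\alpha,h,V)\ \ge\ c\Big(\alpha+h^2+\max_m\frac{\ell_m^2}{r_m^3}\Big)\ \ge\ c\Big(\alpha+h^2+\frac{T^3}{8kN^3}\Big),$$

*where $\ell_m:=|I_m\cap(0,T/2)|$. In particular, after decreasing $c$, one always has $\mathcal E\ge cN^{-3}$, and $\mathcal E\ge cM^{-2}r^{-3}$ if $r_m\le r$ for all $m$.*

*Proof.* Let $S:=\max_m\ell_m^2r_m^{-3}$. Since $\alpha+h^2+S$ is bounded, we may assume $\mathcal E<T/160$. Take any $\epsilon\in(\mathcal E,T/160)$. Lemma 9 gives $\alpha+h^2\le C\epsilon$.

If $\ell_m\le160\epsilon$, then clearly $\ell_m^2r_m^{-3}\le C\epsilon$. Otherwise we apply Lemma 11 and Lemma 12 with $Y=V_m|_{I_*}$ and get $c\,\ell_m^3r_m^{-3}\le C\epsilon\ell_m$. Letting $\epsilon\downarrow\mathcal E$ proves the first inequality.

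For the second one, we sum $r_m\ge\ell_m^{2/3}S^{-1/3}\ge\ell_m(kS)^{-1/3}$ over $m$ and obtain $N\ge\frac T2(kS)^{-1/3}$. The final assertions follow from $k\le T$ and $\max_m\ell_m\ge T/(2M)$. ∎

**Remark 14.** For $\theta=0$ and $\tau\le T/2$, the functions $y_\tau g$ are optimal states of problems in $\mathcal F$. By Lemma 12, any approximation of these states with a fixed $N$-dimensional space in time has a worst-case $L^2$ error of at least $cN^{-3/2}$. This applies in particular to the state interpolated on the dual grid in [DH20]. Its order in $k$ on $\mathcal F$ cannot exceed $3/2$, although it is of second order for fixed $\alpha>0$.

### 3.3 Matching estimates for piecewise polynomials

From now on we consider a general problem $(\mathbb P_0)$ under Assumptions 1 and 2. The time grid is arbitrary, and $V_m$ consists of the polynomials of degree at most $r-1$. We set

$$\delta:=k/r,\qquad \nu:=\min(r,2).$$

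Constants may depend on the problem, but not on $\alpha$, $h$, $r$, or the time grid.

**Lemma 15** (Approximation in time). *The following estimates hold, those in (17) also for Hilbert space valued $f$:*

$$\|Qf\|_I\le\delta\|f'\|_I,\qquad \|Qf\|_I\le C\delta^j\|f^{(j)}\|_I\quad(j\le\min(r,3)), \tag{17}$$

$$\|Qf\|_I\le C\delta^{j+1/2}\operatorname{Var}f^{(j)}\quad(0\le j\le\min(r-1,2)), \tag{18}$$

$$\|J^*Qf\|_\infty\le C\delta^{1/2}\|Qf\|_I,\qquad \|J^*Qf\|_\infty\le k^{j+1}\|f^{(j)}\|_\infty\quad(1\le j\le r). \tag{19}$$

*Proof.* Write $Q=Q_r$ and $Q_0=1$. On $(-1,1)$, the Legendre expansion gives $r(r+1)\int|Q_rf|^2\le\int(1-x^2)|f'|^2$. Scaling and subtracting a polynomial yields $\|Q_rf\|_I\le\frac kr\|Q_{r-1}f'\|_I$, and (17) follows by iteration.

Comparing $\chi_t$ with a ramp of width $\delta$ gives $\|Q\chi_t\|_I\le2\delta^{1/2}$. Superposition proves (18) for $j=0$, and iteration gives the other cases.

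For (19) we use $(J^*Qf)(t)=(Qf,Q\chi_t)_I=(f,Q\chi_t)_I$. The function $Q\chi_t$ is supported in one time step and satisfies $\|Q\chi_t\|_1\le k$. On this step we may subtract a Taylor polynomial from $f$. ∎

For a function $p$ with $p(T)=0$, we define the interpolant

$$\mathcal Ip:=-J^*\Pi p'=p+J^*Qp'.$$

It belongs to $W$ in time and satisfies $(\mathcal Ip)(0)=p(0)$.

**Lemma 16** (Supercloseness). *There holds $\|\phi_{Vh}(\bar u)-\mathcal I\bar\phi\|_\infty\le C(h^2+\delta^{\nu+1})$.*

*Proof.* By (6), the functions $\tilde y:=R_h\bar y$ and $\tilde p:=R_h\bar p$ solve

$$\tilde y'+A_h\tilde y=\tilde f,\qquad \tilde y(0)=R_hy_0,\qquad -\tilde p'+A_h\tilde p=\tilde y-\tilde z$$

with

$$\tilde f:=\bar u\,\pi_hg+(R_h-\pi_h)\bar y',\qquad \tilde z:=\pi_hy_d+(R_h-\pi_h)w.$$

Note that $A_h\tilde p+\tilde z=R_hw$. Let $p_*$ be the discrete adjoint state for the data $(\tilde f,R_hy_0,\tilde z)$. By Lemmas 4 and 7 and by (6), both $p_*-p_{Vh}(\bar u)$ and $\mathcal I(\tilde p-\bar p)$ are $O(h^2)$ in $L^\infty(I,L^2(\Omega))$. It remains to estimate $(g,p_*-\mathcal I\tilde p)$.

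Fix $j$ and put $\mu=\mu_j$. We denote the $\psi_j$-coefficients of $\tilde p$, $p_*$, $\tilde z$, $R_hw$ by $p$, $p_V$, $z$, $w_j$, and set $e_j:=p_V-\mathcal Ip\in W$. By the adjoint equations, the corresponding state coefficients are $-p'+\mu p+z$ and $-p_V'+\mu\Pi p_V+\Pi z$. By the state equations, these two functions have the same inner product with $-q'+\mu q$ for each $q\in W$. In terms of the form

$$\mathfrak b(p,q):=(p',q')_I+\mu p(0)q(0)+\mu^2(\Pi p,\Pi q)_I,$$

this reads

$$\mathfrak b(p_V,q)=(p',q')_I+\mu p(0)q(0)+\mu^2(p,q)_I+\mu(z,Qq)_I.$$

Subtracting $\mathfrak b(\mathcal Ip,q)$ and using $\mu p+z=w_j$, we get

$$\mathfrak b(e_j,q)=\mu(Qw_j,Qq)_I-\mu^2(Qp',QJ\Pi q)_I\qquad\forall\,q\in W. \tag{20}$$

Let $|q|_{\mathfrak b}:=\mathfrak b(q,q)^{1/2}$ and $\hat\mu:=\min(\mu,1/\delta)$. From (17) we obtain

$$\|Qq\|_I\le\delta|q|_{\mathfrak b},\qquad \hat\mu\|q\|_I\le|q|_{\mathfrak b},\qquad \|q\|_\infty^2\le2\|q\|_I\|q'\|_I\le2\hat\mu^{-1}|q|_{\mathfrak b}^2.$$

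We always have $\|QJ\Pi q\|_I\le\delta\|\Pi q\|_I$. For $r\ge2$ we also have $\|QJ\Pi q\|_I\le\|QJq\|_I+\|QJQq\|_I\le C\delta^2\|q'\|_I$. Together,

$$\mu\|QJ\Pi q\|_I\le C\delta(\hat\mu\delta)^{\nu-1}|q|_{\mathfrak b}.$$

Testing (20) with $q=e_j$ now gives

$$
\begin{aligned}
\mu^{-1/2}\|e_j\|_\infty&\le C\delta\,(\mu/\hat\mu)^{1/2}\Big(\|Qw_j\|_I+(\hat\mu\delta)^{\nu-1}\|Qp'\|_I\Big)\\
&\le C\delta\Big(\|Qw_j\|_I+\delta^2\mu\|w_j'\|_I+\delta^\nu\mu\|p''\|_I\Big).
\end{aligned}
$$

In the second step we used $(\mu/\hat\mu)^{1/2}\le1+\mu\delta$ and $(\mu/\hat\mu)^{1/2}\hat\mu^{\nu-1}\le C\mu$, which hold because $\mu\ge\lambda$ and $\delta\le T$.

We multiply by $\mu_j^{1/2}|(g,\psi_j)|$ and sum over $j$. The Cauchy-Schwarz inequality and (6) yield

$$\|(g,p_*-\mathcal I\tilde p)\|_\infty\le C\|\nabla g\|\,\delta\Big(\|QR_hw\|_I+\delta^\nu\big(\|Aw'\|_I+\|A\bar p''\|_I\big)\Big).$$

By Lemma 4, the last two norms are finite and $\|QR_hw\|_I\le C(\delta^\nu+h^2)$. ∎

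The effect at time $t$ of a unit jump of the control at time $s$ is described by

$$\Lambda(s,t):=(J^*QJ\chi_s)(t)=(QJ\chi_s,Q\chi_t)_I.$$

**Lemma 17** (Leading error term). *For $r=1$ there holds $\|\phi_{Vh}(\bar u)-\bar\phi\|_\infty\le C(h^2+k^2)$. For $r\ge2$ there holds*

$$\Big\|\phi_{Vh}(\bar u)-\bar\phi+\|g\|^2\sum_{j=1}^n\beta_j\Lambda(\tau_j,\cdot)\Big\|_\infty\le C(h^2+\delta^3). \tag{21}$$

*Proof.* By Lemma 16 we only have to examine $\mathcal I\bar\phi-\bar\phi=J^*Q\bar\phi'$. According to (4),

$$\bar\phi'=f-\|g\|^2\sum_j\beta_jJ\chi_{\tau_j},\qquad f:=\text{const}+(g,y_d)+J(\nabla g,\nabla w)-\|g\|^2Ju_c\in W^{2,\infty}(I).$$

In particular $\bar\phi'$ is Lipschitz continuous, and (19) settles the case $r=1$. For $r=2$, (19) gives $\|J^*Qf\|_\infty\le Ck^3$.

For $r\ge3$, estimates (17) and (18) give $\|Q(g,y_d)\|_I+\|QJu_c\|_I\le C\delta^{5/2}$ and

$$\|QJ(\nabla g,\nabla w)\|_I\le\|\nabla g\|\,\|QJw\|_I^{1/2}\|QJAw\|_I^{1/2}\le C\big(\delta^3\|w''\|_I\big)^{1/2}\big(\delta^2\|Aw'\|_I\big)^{1/2}.$$

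Hence $\|Qf\|_I\le C\delta^{5/2}$, and (19) yields $\|J^*Qf\|_\infty\le C\delta^3$. ∎

The Cauchy-Schwarz inequality gives only $|\Lambda|\le Ck^2r^{-2}$. We gain the additional factor $1/r$ because $\Lambda$ is needed only at pairs of switching points.

Let $P_i$ be the Legendre polynomials, and for $i\ge1$ let

$$\Phi_i(x):=\int_x^1P_i=\frac{(1-x^2)P_i'(x)}{i(i+1)}.$$

**Lemma 18.** *Let $r\ge2$. Then*

$$\Lambda(s,0)=\Lambda(s,T)=0,\qquad |\Lambda(s,t)-\Lambda(s,\tilde t)|\le C\delta^{3/2}|t-\tilde t|^{1/2},\qquad |\Lambda(s,t)|\le\frac{C\delta^3}{|s-t|}. \tag{22}$$

*If $s\in\bar I_m$ corresponds to $x\in[-1,1]$ under the increasing affine map between these intervals, then*

$$\Lambda(s,s)=\frac{k_m^2}{8}\,\Phi_{r-1}(x)\Phi_r(x),\qquad |\Lambda(s,s)|\le C\frac{k^2}{r^3}. \tag{23}$$

*Proof.* The first two claims in (22) follow from $Q\chi_0=Q\chi_T=0$ and from $\|QJ\chi_s\|_I\le C\delta^{3/2}$, see (18).

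We recall the classical bound $\max|\Phi_i|\le Ci^{-3/2}$, see [Sze75, Chapter 7]. Indeed, the function $\Phi_i^2+(1-x^2)P_i^2/(i(i+1))$ has derivative $-2xP_i^2/(i(i+1))$. It is therefore largest at $0$, where its value is $O(i^{-3})$.

Let $\Psi_i(x):=\int_x^1\Phi_i$. Integrating the relation $(2i+1)\Phi_i=P_{i-1}-P_{i+1}$, we find for $i\ge2$

$$(2i+1)\Psi_i=\Phi_{i-1}-\Phi_{i+1},\qquad \max|\Psi_i|\le Ci^{-5/2},\qquad \Phi_i(\pm1)=\Psi_i(\pm1)=0.$$

We have $\Lambda(s,t)=0$ unless $s$ and $t$ lie in the same $I_m$. In that case $\Lambda(s,t)=(k_m/2)^2\hat\Lambda(x,\tilde x)$, where $\hat\Lambda$ is the kernel for the single interval $(-1,1)$ and $x,\tilde x$ correspond to $s,t$.

The integrals of $(\cdot-x)_+$ and $\chi_{(x,1)}$ against $P_i$ are $\Psi_i(x)$ and $\Phi_i(x)$. Parseval's identity leads to a telescoping sum,

$$\hat\Lambda(x,x)=\sum_{i\ge r}\frac{2i+1}2\Psi_i\Phi_i=\frac12\sum_{i\ge r}(\Phi_{i-1}\Phi_i-\Phi_i\Phi_{i+1})=\frac12\Phi_{r-1}(x)\Phi_r(x).$$

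This proves (23).

It remains to show $|\hat\Lambda(x,\tilde x)|\le Cr^{-3}/|x-\tilde x|$. This is trivial for $r=2$, so let $r\ge3$. By reflection we may assume $x<\tilde x$. Modulo an affine function, we can replace $(\cdot-x)_+$ by $(x-\cdot)_+$, whose support is disjoint from $(\tilde x,1)$. The Christoffel-Darboux formula then gives

$$\hat\Lambda(x,\tilde x)=-\frac r2\int_{-1}^x\int_{\tilde x}^1(x-t)\,\frac{P_r(\tilde t)P_{r-1}(t)-P_{r-1}(\tilde t)P_r(t)}{\tilde t-t}\,d\tilde t\,dt.$$

We separate the variables by writing

$$\frac1{\tilde t-t}=\int_0^\infty e^{-\sigma(x-t)}\,e^{-\sigma(\tilde x-x)}\,e^{-\sigma(\tilde t-\tilde x)}\,d\sigma.$$

For every $\sigma>0$, the functions $f_1(t):=(x-t)_+e^{-\sigma(x-t)}$ and $f_2(t):=\chi_{(\tilde x,1)}(t)e^{-\sigma(t-\tilde x)}$ satisfy $\operatorname{Var}f_1'\le3$ and $\operatorname{Var}f_2\le2$. For $i\in\{r-1,r\}$, integration by parts gives

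$$\Big|\int f_1P_i\Big|\le3\max|\Psi_i|\le Cr^{-5/2},\qquad \Big|\int f_2P_i\Big|\le2\max|\Phi_i|\le Cr^{-3/2}.$$

Therefore $|\hat\Lambda(x,\tilde x)|\le Cr^{-3}\int_0^\infty e^{-\sigma(\tilde x-x)}d\sigma$, as claimed. ∎

The next lemma is the standard argument of [DeH12] and [DH20], except that we allow a larger perturbation away from $\Sigma$.

**Lemma 19.** *Let $\tilde\phi:U_{\rm ad}\to L^\infty(I)$ be monotone with $|\tilde\phi(\bar u)-\bar\phi|\le\epsilon+\frac12|\bar\phi|$ on $I$. If $\tilde u\in U_{\rm ad}$ satisfies $(\alpha\tilde u+\tilde\phi(\tilde u),\bar u-\tilde u)_I\ge0$, then $\|\bar u-\tilde u\|_1\le C(\alpha+\epsilon)$.*

*Proof.* With $e:=\tilde u-\bar u$, monotonicity and (3) give

$$0\ge(\alpha\bar u+\tilde\phi(\bar u),e)_I\ge\frac12\int_I|\bar\phi||e|-(\epsilon+C\alpha)\|e\|_1\ge c\|e\|_1^2-(\epsilon+C\alpha)\|e\|_1.\qquad ∎$$

**Theorem 20** (Error for piecewise polynomials). *Let Assumptions 1 and 2 hold, and let $V$ consist of the piecewise polynomials of degree at most $r-1$ on an arbitrary time grid. For $\alpha\in[0,1]$, every solution of $(\mathbb P_{Vh})$ satisfies*

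$$\|\bar u-\bar u_{Vh}\|_1\le C\Big(\alpha+h^2+\frac{k^2}{r^3}\Big). \tag{24}$$

*If $r\ge2$ and $\bar u$ has at least one switching point, then with $\Lambda_*:=\max_j|\Lambda(\tau_j,\tau_j)|$ there holds*

$$c(\alpha+\Lambda_*)-C(h^2+\delta^3)\le\|\bar u-\bar u_{Vh}\|_1\le C(\alpha+\Lambda_*+h^2+\delta^3). \tag{25}$$

*The constant in (24) can be chosen uniformly on $\mathcal F$.*

*Proof.* For $r=1$, estimate (24) follows from Lemmas 17 and 19.

Let $r\ge2$, and put $\Lambda_*=0$ if $n=0$. We abbreviate $\varrho:=\|g\|^2\sum_j\beta_j\Lambda(\tau_j,\cdot)$. By (22),

$$\varrho(0)=\varrho(T)=0,\qquad \varrho(\tau_i)=\|g\|^2\beta_i\Lambda(\tau_i,\tau_i)+O(\delta^3). \tag{26}$$

Given $t\in I$, let $\tau$ be a nearest point of $\Sigma$. From (22), (3), and Young's inequality we get

$$|\varrho(t)|\le|\varrho(\tau)|+C\delta^{3/2}|\bar\phi(t)|^{1/2}\le C(\Lambda_*+\delta^3)+\tfrac12|\bar\phi(t)|.$$

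Now (21) and Lemma 19 give the upper bound in (25). With (23) and $\delta^3\le Tk^2r^{-3}$, this implies (24).

So far, the problem has entered the constants only through the norms of the data, the constants in (3), and the number and mutual distances of the $\tau_j$. On $\mathcal F$ the first two are uniform and $n\le1$. This proves the last assertion.

For the lower bound in (25), let $\epsilon>\|\bar u-\bar u_{Vh}\|_1$. As $\alpha+\Lambda_*$ is bounded, we may assume that $\epsilon$ is small. Fix $i$ and put $\gamma:=\min(b-a)$. On the two sides of $\tau_i$, within distance $4\epsilon/\gamma$, there are points $t_a$ and $t_b$ with $\bar u(t_a)=a(t_a)$ and $\bar u(t_b)=b(t_b)$ at which (9) holds and $|\bar u-\bar u_{Vh}|\le\gamma/4$.

Let $\epsilon_1:=\epsilon+h^2+\delta^3$. By Lemma 7, (21), and (22), the function $\phi_{Vh}(\bar u_{Vh})$ equals $-\varrho(\tau_i)+O(\epsilon_1)$ at both points. So (9) gives

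$$\alpha\bar u_{Vh}(t_b)-C\epsilon_1\le\varrho(\tau_i)\le\alpha\bar u_{Vh}(t_a)+C\epsilon_1.$$

For small $\epsilon$ we have $\bar u_{Vh}(t_b)-\bar u_{Vh}(t_a)\ge\gamma/4$. Hence $\alpha\le C\epsilon_1$, and then $|\varrho(\tau_i)|\le C\epsilon_1$. In view of (26), the claim follows by letting $\epsilon$ decrease to the error. ∎

On uniform grids we have $N=Tr/k$, and Theorems 13 and 20 match.

**Corollary 21** (Optimality of polynomials). *Let the time grid be uniform, $\alpha\in[0,1]$, and $h\le h_0$. For piecewise polynomials of degree at most $r-1$,*

$$c\,(\alpha+h^2+k^2r^{-3})\le\mathcal E(\alpha,h,V)\le C\,(\alpha+h^2+k^2r^{-3}).$$

*The lower bound holds for every time space of the same dimension on this grid.*

This leads to the following coupling rules.

| time space | coupling | exact order of $\mathcal E$ |
|---|---|---|
| $r=1$ (the scheme of [DH20]) | $\alpha\le h^2=k^2$ | $k^2\sim N^{-2}$ |
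| degree $r-1$ on $M$ steps | $\alpha\le h^2=k^2r^{-3}$ | $k^2r^{-3}\sim MN^{-3}$ |
| $M=1$ (spectral in time) | $\alpha\le h^2=N^{-3}$ | $N^{-3}$ |

*Table 1: Coupling and sharp convergence on uniform grids according to Corollary 21.*

For a fixed degree, the barrier is also visible on individual problems.

**Corollary 22.** *Let Assumptions 1 and 2 hold, and let $\tau_j/T$ be irrational for some switching point $\tau_j$. Fix $r\ge2$ and use uniform grids with $h=o(k)$ and arbitrary $\alpha=\alpha(k)\in[0,1]$. Then*

$$\limsup_{k\to0}\ k^{-2}\|\bar u-\bar u_{Vh}\|_1>0.$$

*Proof.* The fractional parts of $M\tau_j/T$ are dense in $[0,1]$, and $\Phi_{r-1}\Phi_r$ is a nonzero polynomial. Now apply (23) and (25). ∎

## 4 A corrected scheme

Finally we show that the Petrov-Galerkin structure is needed in Theorem 13. On a fixed grid, the order $k^2$ can be exceeded with one additional scalar per step.

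Differentiation in $s$ gives

$$\Lambda(s,s)=-\frac12\frac{d}{ds}\|QJ\chi_s\|_I^2.$$

Thus the leading error term is the derivative of the part of the cost that the projection removes from a kink at $s$. We add a term that restores this part for every position $s$. The idea is analogous to the sum-of-squares condition in the immersed boundary method [Pes02], which makes the self-interaction of a point independent of its position relative to the grid.

Let $r=2$. With $x=(t-t_{m-1})/k_m$, we define on $I_m$

$$S_m(t):=\Big(\tfrac13k_m^3x^3(1-x)^3\Big)^{1/2},\qquad \omega_m(t):=S_m'(t)=\tfrac12(1-2x)\sqrt{3k_m\,x(1-x)},$$

and extend both functions by zero. The corrected problem is

$$\min_{u\in U_{\rm ad}}\ \frac12\|y_{Vh}-y_d\|_I^2+\frac{\|g\|^2}2\sum_{m=1}^M(u,\omega_m)_I^2+\frac\alpha2\|u\|_I^2. \tag{$\tilde{\mathbb P}_{Vh}$}$$

It is convex, and it uses no information on the switching points.

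**Theorem 23** (Third order on a fixed grid). *Let Assumptions 1 and 2 hold, and let $V$ consist of the piecewise linear functions on an arbitrary time grid. For $\alpha\in[0,1]$, every solution $\tilde u$ of $(\tilde{\mathbb P}_{Vh})$ satisfies*

$$\|\bar u-\tilde u\|_1\le C(\alpha+h^2+k^3).$$

*Proof.* The gradient of the first two terms of the cost is the monotone map

$$\tilde\phi(u):=\phi_{Vh}(u)+\|g\|^2\sum_m(u,\omega_m)_I\,\omega_m.$$

We have $|S_m|\le k^{3/2}$ and $|\omega_m|\le k^{1/2}$. Moreover, $\omega_m$ is Hölder continuous with exponent $1/2$ and an absolute constant. Integration by parts gives

$$(\chi_s,\omega_m)_I=-S_m(s),\qquad |(u_c,\omega_m)_I|=|(u_c',S_m)_I|\le Ck^{5/2}.$$

Hence (21) holds for $\tilde\phi$ in place of $\phi_{Vh}$ if $\Lambda$ is replaced by

$$\tilde\Lambda(s,t):=\Lambda(s,t)+\sum_mS_m(s)\,\omega_m(t).$$

The added kernel is bounded by $k^2$ and vanishes unless $s$ and $t$ lie in the same $I_m$. Together with the Hölder bound, this shows that $\tilde\Lambda$ satisfies (22). For $s\in I_m$ and $x=(s-t_{m-1})/k_m$, formula (23) gives

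$$\Lambda(s,s)=\tfrac12k_m^2\,x^2(1-x)^2(2x-1)=-S_m(s)\,\omega_m(s).$$

So $\tilde\Lambda(s,s)=0$ for all $s$, and the proof of the upper bound in (25) applies with $\Lambda_*=0$. ∎
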